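\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\Prec}{\operatorname{Prec@}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Neg}{\mathcal{N}}

\title{Training on Noisy Labels via Direct Loss Minimization:\\ Sharp Limits for Average Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct loss minimization trains a network on the evaluation metric itself, and for average precision (AP) it is reported to tolerate label noise well. We determine how far this tolerance can go when labels are flipped independently at an unknown rate below $1/2$, AP is measured on the clean population, and the learner must return a model from a given family. The unmodified loss can fail almost completely. Suppose a fraction $\pi$ of the samples is positive and some model has AP at least $a\in(0,1)$. At any fixed positive noise rate, the worst-case clean AP of the exact optimizer is $\Theta(\pi^{1-a})$ as $\pi\to0$, already for linear scorers on four points. We then find the best worst-case guarantees that any learner can give with high probability, in the large-sample limit, for families of finite VC dimension. The optimal fraction of the best AP is $1/R=0.7487\ldots$, where $R>1$ solves $(R-1)^2(R+1)e^R=1$. For noise rates bounded away from $1/2$, the optimal additive regret is $(\frac{\sqrt2-1}{2}+o(1))\,\pi\ln(1/\pi)$. Each is attained by exactly minimizing a grid of corrected losses and selecting among the results. A single loss with no noise parameter achieves the ratio $1/2$ and the optimal order of regret. All these losses admit exact loss-augmented inference by dynamic programming.
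\end{abstract}

\section{Introduction}

A ranking model is usually judged by a metric such as average precision (AP), which cannot be differentiated or split into per-sample terms. Building on \citet{mcallester}, \citet{song} showed how to train a deep network on this metric directly. Their largest gains came from corrupted data. With $20\%$ label noise, their object detector kept a mean AP of $40.3\%$, while a detector trained on the AP hinge loss fell to zero. This raises two questions. How much noise does direct minimization of the AP loss tolerate, and how much could any method tolerate?

For several other metrics the answer is known. Symmetric label noise changes the 0-1 risk by an increasing affine map, so the best model in a family stays the best \citep{angluin}. The same is true of the balanced error and the area under the ROC curve \citep{menon}, and of discounted cumulative gain \citep{haddad}. If the only errors are positives that go unlabeled at random, AP is simply rescaled, a fact used for model selection in \citet{pu}. For errors in both directions, the simulations of \citet{haddad} show noisy and clean mean AP to be strongly but imperfectly correlated, and he leaves the analysis open. A warning comes from \citet{imbalanced}: when positives are rare, precision and recall measured on noisy labels may say little about the clean ones.

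Another approach is to correct the metric. This has been done for decomposable losses \citep{natarajan}, for precision at $k$ \citep{goldberg}, and for broad classes of functions of the confusion matrix \citep{zhang}. Such corrections need the noise rate or an estimate of it. The rate is not identifiable without further assumptions \citep{scott}, and when it is identifiable it cannot in general be estimated uniformly well \citep{blanchard}.

In this paper we answer both questions for the population AP of a single ranked list, under random flips, for learners that return a model from a given family. We show that noise adds a second metric to AP, the mean logarithmic rank of the positives. This term can take over the objective: the exact optimizer can have clean AP near $0$ although another linear scorer has AP $0.99$. We then prove that no learner ignorant of the noise rate can guarantee, with high probability, more than a fraction $0.7487\ldots$ of the best AP. Direct minimization of corrected losses, followed by a selection step, attains this constant for families of finite VC dimension. We also obtain the sharp additive regret for rare positives. Our results concern the objectives and their minimizers, and we make no claim that gradient descent finds a global minimum.

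\section{Direct Loss Minimization under Label Noise}
\label{sec:noise}

In this section we compute what direct loss minimization optimizes on noisy labels. We then state two limits, one for the AP loss and one for all learners.

Let $(x,y)\sim D$ with $y\in\{0,1\}$, and write
\[
\pi=\Pr[y=1]>0,\qquad \Lambda=\ln(1/\pi).
\]
A model $w\in\W$ ranks samples by decreasing score $\phi(x,w)$. Ties are broken by an independent key $\xi$, uniform on $[0,1]$. The \emph{relative rank} $U_w$ of a sample is the probability that a fresh sample is ranked above it, so $U_w$ is uniform on $[0,1]$. Following \citet{su}, we describe a ranking by its hit curve $T_w(u)=\Pr[y=1,\,U_w\le u]$. The precision in the top fraction $u$ is $p_w(u)=T_w(u)/u$. We define
\begin{align*}
\AP(w)&=\E[\,p_w(U_w)\mid y=1\,]=\frac1\pi\int_0^1p_w\,dT_w,\\
H(w)&=\E[\,\ln(1/U_w)\mid y=1\,]=\frac1\pi\int_0^1p_w(u)\,du,
\end{align*}
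and $\AP^*=\sup_{w\in\W}\AP(w)$. The AP of a list of $n$ independent samples converges to $\AP(w)$ (Sec.~\ref{app:est}). The quantity $H(w)\ge0$ measures the rank of the positives on a logarithmic scale.

\begin{observation}\label{obs}
Every model satisfies $\pi\AP(w)=\frac12\pi^2+\frac12\int_0^1p_w(u)^2\,du$.
\end{observation}

This follows by integrating $d\bigl(T_w^2/(2u)\bigr)=p_w\,dT_w-\frac12p_w^2\,du$ and using $T_w(u)\le u$ near zero.

Now flip each label independently with probability $\rho<1/2$. Call the resulting distribution $D_\rho$ and its average precision $\AP_\rho$. With $\kappa=1-2\rho$, the positive rate and the precision become
\begin{equation}\label{eq:affine}
\pi_\rho=\rho+\kappa\pi,\qquad p_w^\rho=\rho+\kappa p_w .
\end{equation}
Given a guess $\tau$ for the noise rate, Observation~\ref{obs} suggests the corrected score
\begin{equation}\label{eq:K}
K_w(\tau)=\tfrac12(\pi_\rho-\tau)^2+\tfrac12\int_0^1\bigl(p^\rho_w(u)-\tau\bigr)^2du ,
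\end{equation}
which depends only on the noisy distribution. To evaluate it, attach to each model the quadratic
\[
q_w(s)=s^2+b_ws+z_w,\qquad b_w=1+H(w),\qquad z_w=\AP(w)/\pi .
\]
Substituting \eqref{eq:affine} into \eqref{eq:K} and expanding gives
\begin{equation}\label{eq:Kq}
K_w(\tau)=(\kappa\pi)^2\,q_w\!\left(\frac{\rho-\tau}{\kappa\pi}\right).
\end{equation}
The correct guess recovers the clean metric, since $K_w(\rho)=\kappa^2\pi\AP(w)$. By Observation~\ref{obs} applied to $D_\rho$, the guess $\tau=0$ gives the noisy metric:
\begin{equation}\label{eq:noisyAP}
\AP_\rho(w)=\frac{K_w(0)}{\pi_\rho}=\frac{\pi_\rho\,q_w(s)}{(1+s)^2},\qquad s=\frac{\rho}{\kappa\pi}.
\end{equation}
Minimizing the AP loss on noisy labels is therefore the same as solving
\begin{equation}\label{eq:objective}
\max_{w\in\W}\ \AP(w)+\beta H(w),\qquad \beta=\rho/\kappa .
\end{equation}

If $\W$ contains a model that sorts by $\Pr[y=1\mid x]$, that model maximizes both terms. In a restricted family the terms can disagree, and the next lemma bounds by how much. Proofs that do not appear in the main text are in the supplementary material.

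\begin{lemma}\label{lem:range}
Every model satisfies $\Lambda\AP(w)-\frac15\le H(w)\le1+\ln z_w$. In particular, $1\le b_w\le2+\Lambda$ and $z_w\ge e^{b_w-2}$.
\end{lemma}

Our first result shows that the disagreement can be large.

\begin{theorem}[Collapse of the AP Loss]\label{thm:collapse}
Let $a\in(0,1)$, $\rho\in(0,\frac12)$ and $\Psi=e^{a/\beta}\pi^{1-a}$.
\begin{enumerate}
\item[(a)] For any $D$ and $\W$ in which some model has $\AP\ge a$, every maximizer $\hat w$ of $\AP_\rho$ satisfies $\AP(\hat w)\ge\min\{\beta,\Psi/10\}$.
\item[(b)] If $\pi\le\beta/20$ and $\Psi\le1/20$, there is a distribution with inputs in $\{0,1\}^2$ and positive rate $\pi$ on which some linear scorer has $\AP\ge a$, while every maximizer $\hat w$ of $\AP_\rho$ over linear scorers has $\AP(\hat w)\le20\Psi$.
\end{enumerate}
\end{theorem}

For fixed $a$ and $\rho$, the worst case is thus $\Theta(\pi^{1-a})$ as $\pi\to0$. Even a vanishing noise rate can cause the collapse, because $\beta\ge2a/((1-a)\Lambda)$ implies $\Psi\le\pi^{(1-a)/2}$.

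A learner that knew $\rho$ could maximize $K_w(\rho)$ and lose nothing. Without $\rho$, some loss is unavoidable. Let $R$ be the unique root in $(1,\infty)$ of
\begin{equation}\label{eq:R}
(R-1)^2(R+1)e^R=1 .
\end{equation}
Then $R=1.3355\ldots$ and $1/R=0.7487\ldots$. Let also $c=(\sqrt2-1)/2=0.2071\ldots$.

\begin{theorem}[Lower Bound for All Learners]\label{thm:lower}
Fix $\rho_0\in[0,\frac12)$ and $\eta>0$. For each of (a) and (b) below and every sufficiently small $\pi$, there are a family of two models and two instances $(D^1,\rho_1)$, $(D^2,\rho_2)$, with positive rates $\pi_i\in[\pi,4\pi]$ and noise rates $\rho_i\in[\rho_0,\rho_0+3\pi]$, that have the following property. For any sample size and any possibly randomized learner that returns a model $\hat w$ of the family, there is an instance $i$ on which, with probability at least $1/2$,
\begin{enumerate}
\item[(a)] $\AP(\hat w)\le(1/R+\eta)\AP^*$;
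\item[(b)] $\AP(\hat w)\le\AP^*-(c-\eta)\,\pi_i\ln(1/\pi_i)$.
\end{enumerate}
\end{theorem}

The constructions for both theorems are in Sec.~\ref{sec:examples}. The two noise rates in Theorem~\ref{thm:lower} differ by at most $3\pi$, so knowing $\rho$ to any fixed accuracy does not improve the worst case. The restriction to the given family is essential, since a learner with unlimited data and unrestricted output could sort by the noisy class probability.

\section{Direct Loss Minimization with an Unknown Noise Rate}
\label{sec:algo}

We now match both lower bounds. The main step is to show that some model is good at all noise rates at once.

\begin{lemma}\label{lem:simul}
For every $D$ and every nonempty finite set $\C\subseteq\W$, there are $w^\circ,w^\bullet\in\C$ such that, for all $v\in\C$ and all $s\ge0$,
\[
\text{(a)}\quad q_v(s)\le R\,q_{w^\circ}(s),\qquad\qquad
\text{(b)}\quad q_v(s)\le q_{w^\bullet}(s)+(1+\Lambda)\,|s-c| .
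\]
\end{lemma}

By \eqref{eq:noisyAP}, the single model $w^\circ$ attains a fraction $1/R$ of the best $\AP_\rho$ in $\C$ for every $\rho$. By \eqref{eq:Kq}, it is also within a factor $R$ of the best corrected score for every guess $\tau\le\rho$. The learner cannot identify $w^\circ$, but it can raise $\tau$ from zero and keep the model that stays competitive longest. That model lasts at least as long as $w^\circ$, so it is still competitive at $\tau=\rho$. This way of adapting to an unknown parameter follows \citet{lepski}.

To implement it, take $n$ independent samples from $D_\rho$, each with its own key. Let $\hat\pi$ be the fraction labeled positive, and let $\Prec k$ be that fraction among the top $k$ samples under $w$. The empirical corrected score and the corresponding task loss are
\[
\hat K_w(\tau)=\tfrac12(\hat\pi-\tau)^2+\frac1{2n}\sum_{k=1}^n(\Prec k-\tau)^2,\qquad L_\tau=1-\hat K_w(\tau).
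\]
A \emph{top set} consists of all $(x,\xi)$ for which $(\phi(x,w),\xi)$ is lexicographically at least a given pair, for some $w\in\W$. We count the whole space as a top set. Assume that the top sets have VC dimension at most $d$ and satisfy the usual measurability conditions. For $\delta\in(0,1)$, put
\[
\Delta=10\sqrt{\frac{\ln(en)\,\bigl(d\ln(2n+1)+\ln(16/\delta)\bigr)}{n}},\qquad r_n=\frac{\Delta}{\kappa\sqrt\pi}.
\]
Finally, let $\omega(t)=t^2(1+c\ln(1/t))$ on $(0,1]$ and $\omega(0)=0$. This function is increasing. The algorithm is shown in Fig.~\ref{fig:select}. It uses $\Delta$, but neither $\rho$ nor $\pi$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm: Direct Loss Minimization with an Unknown Noise Rate}
\begin{enumerate}
\item For each $\tau$ in the grid $\{0,\Delta,2\Delta,\ldots\}\cap[0,1]$, train a model $w_\tau$ on the loss $L_\tau$. Let $\C$ be the set of these models.
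\item Put $M(\tau)=\max_{v\in\C}\hat K_v(\tau)$ and $\hat t_\tau=\min\{1,(\hat\pi-\tau+\Delta)_+\}$. Fix one of the two tests below, and say that $w\in\C$ \emph{passes at $\tau$} if it satisfies that test:
\begin{align*}
\text{ratio test:}&\quad \sqrt{\hat K_w(\tau)}+2\Delta\ge\sqrt{M(\tau)/R},\\
\text{additive test:}&\quad \sqrt{\hat K_w(\tau)+\omega(\hat t_\tau)}+2\Delta\ge\sqrt{M(\tau)} .
\end{align*}
\item Return a model $\hat w\in\C$ that passes on the longest initial segment of the grid.
\end{enumerate}
\end{minipage}}
\caption{Training and model selection from noisy labels alone.}
\label{fig:select}
\end{figure}

\begin{theorem}[Matching Upper Bounds]\label{thm:upper}
For any $D$ and $\rho<1/2$, the following holds with probability at least $1-\delta$. Let $\C\subseteq\W$ be any nonempty finite set, possibly chosen using the sample, and let $\AP_\C=\max_{v\in\C}\AP(v)$. Steps 2 and 3 of Fig.~\ref{fig:select} return a model that satisfies
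\begin{enumerate}
\item[(a)] $\AP(\hat w)\ge\AP_\C/R-12\,r_n$ with the ratio test;
\item[(b)] $\AP(\hat w)\ge\AP_\C-\pi\ell-18\,r_n\sqrt\ell$ with the additive test, where $\ell=1+c\ln\frac1{\kappa\pi}$.
\end{enumerate}
If $\C$ comes from Step 1 and each $w_\tau$ minimizes $L_\tau$ over $\W$, then also $\AP_\C\ge\AP^*-8r_n$.
\end{theorem}

As $n\to\infty$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal ratio is exactly $1/R$. For $\rho$ bounded away from $1/2$, they show that the optimal regret is $(c+o(1))\pi\ln(1/\pi)$ as $\pi\to0$. The error $r_n$ is governed by $\pi n$, the expected number of true positives, even when flipped negatives greatly outnumber them. Parts (a) and (b) do not require successful optimization, so they also apply to choosing among arbitrary trained networks.

One may prefer to train only once. Subtracting $\pi_\rho$ from $p^\rho_w$ removes the offset in \eqref{eq:affine}, which suggests the \emph{centered loss}
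\[
L_{\mathrm{cen}}=1-\frac1n\sum_{k=1}^n(\Prec k-\hat\pi)\,\bigl|\Prec k-\hat\pi\bigr| .
\]
In the population, noise multiplies $1-L_{\mathrm{cen}}$ by $\kappa^2$ and so leaves the minimizers unchanged. Keeping the sign of each term ensures that higher precision is always rewarded.

\begin{theorem}[A Single Loss]\label{thm:centered}
For any $D$ and $\rho<1/2$, with probability at least $1-\delta$, every minimizer $\hat w$ of $L_{\mathrm{cen}}$ over $\W$ satisfies
\[
\AP(\hat w)\ge\max\Bigl\{\tfrac12\AP^*,\ \AP^*-\pi\bigl(\Lambda+\tfrac54\bigr)\Bigr\}-10\,r_n .
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:centered} use the noise model only through \eqref{eq:affine}. They remain valid if negatives are flipped at rate $\rho$ and positives at another rate $\rho'$, with $\kappa=1-\rho-\rho'>0$.

To train on these losses with the update of \citet{song}, we need loss-augmented inference. Let $\Pos$ and $\Neg$ be the samples labeled positive and negative. Let $\hat y_{i,j}=1$ if sample $i$ precedes sample $j$, and $\hat y_{i,j}=-1$ otherwise. The task is to maximize $F\pm\epsilon L$ over rankings, where
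\[
F=\frac1{|\Pos||\Neg|}\sum_{i\in\Pos,\,j\in\Neg}\hat y_{i,j}\bigl(\phi(x_i,w)-\phi(x_j,w)\bigr).
\]
Their dynamic program needs only a small change. Both $L_\tau$ and $L_{\mathrm{cen}}$ have the form $\sum_{k=1}^n\psi(k,N_k)$, where $N_k$ counts the positives among the first $k$ samples. For a fixed pattern of labels, $F$ is maximized by sorting each class by score \citep{yue}. It therefore suffices to interleave the two sorted lists, as in Fig.~\ref{fig:dp}. The recursion scores each positive--negative pair when its later member is placed, and adds one loss term for each prefix. With prefix sums it takes $O(|\Pos||\Neg|)$ time after sorting, for either sign.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm: Loss-Augmented Inference for $L=\sum_k\psi(k,N_k)$}
\begin{enumerate}
\item Sort the scores of each class as $\phi^+_1\ge\phi^+_2\ge\cdots$ and $\phi^-_1\ge\phi^-_2\ge\cdots$. Set $h(0,0)=0$.
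\item For the other pairs $0\le i\le|\Pos|$, $0\le j\le|\Neg|$, compute
\[
h(i,j)=\pm\epsilon\,\psi(i+j,i)+\max\begin{cases}
h(i-1,j)-\frac1{|\Pos||\Neg|}\sum_{l\le j}(\phi_i^+-\phi_l^-),& i\ge1,\\[3pt]
h(i,j-1)+\frac1{|\Pos||\Neg|}\sum_{l\le i}(\phi_l^+-\phi_j^-),& j\ge1.
\end{cases}
\]
\item Recover the ranking by following the maximizing choices back from $(|\Pos|,|\Neg|)$.
\end{enumerate}
\end{minipage}}
\caption{The recursion of \citet{song}, adapted to the corrected and centered losses.}
\label{fig:dp}
\end{figure}

\section{Evaluation on Synthetic Distributions}
\label{sec:examples}

We prove the negative results by evaluating models on two families of distributions. Each distribution has four atoms, and the evaluation is analytic.

\subsection{Linear scorers: proof of Theorem~\ref{thm:collapse}(b)}

\paragraph{Dataset:} Put $m=\pi/(20\Psi)=\pi^ae^{-a/\beta}/20$, so that $\pi\le m\le1/20$. The positives lie on one diagonal of the unit square:
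\begin{center}
\begin{tabular}{lcccc}
\toprule
$x$ & $(1,0)$ & $(0,1)$ & $(1,1)$ & $(0,0)$\\
\midrule
total mass & $a\pi$ & $m$ & $m$ & $1-2m-a\pi$\\
positive mass & $a\pi$ & $(1-a)\pi$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
\citet{long} used a small planar example to show that random flips defeat convex surrogates. Here they defeat the task loss itself.

\paragraph{Models:} We take all linear scorers $\phi(x,w)=w_1x_1+w_2x_2$. They induce finitely many rankings, so \eqref{eq:objective} has a maximizer. The scorer $w=(1,-1)$ puts $(1,0)$ strictly first and has $\AP\ge a$.

\paragraph{Results:} Suppose first that $w_2<0$. Then $(0,1)$ comes after the origin, so its positives have $U_w\ge1/2$ and precision at most $2\pi$. Thus $\AP(w)\le a+2\pi$. Since $U_w$ is uniform, the positives at $(1,0)$ contribute at most
\[
\frac1\pi\int_0^{a\pi}\ln\frac1u\,du=a\Lambda+a\Bigl(1+\ln\frac1a\Bigr)\le a\Lambda+1
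\]
to $H(w)$. The other positives contribute at most $\ln2$. Using $2\pi/\beta\le0.1$, we get
\[
\AP(w)/\beta+H(w)\le a/\beta+a\Lambda+1.1+\ln2<a/\beta+a\Lambda+1.8 .
\]
The scorer $(1,1)$ does strictly better. It places every positive in the top fraction $3m$, so its value of $H$ alone is at least $\ln\frac1{3m}=a/\beta+a\Lambda+\ln\frac{20}3$, and $\ln\frac{20}3>1.8$.

Every maximizer $w$ of \eqref{eq:objective} therefore has $w_2\ge0$, and scores $(1,1)$ at least as high as $(1,0)$. Let $f_{10},f_{01},f_{11}$ be the fractions of the three nonzero atoms that lie in $\{U_w\le u\}$. Then $f_{10}\le f_{11}$, and
\[
T_w(u)=a\pi f_{10}+(1-a)\pi f_{01}\le\frac\pi m\,(mf_{11}+mf_{01})\le\frac\pi m\,u .
\]
The precision never exceeds $\pi/m=20\Psi$, so neither does $\AP(w)$. \qed

\medskip
There are finitely many rankings and the comparison above is strict. Hence minimizers of the empirical noisy AP loss obey the same bound with probability tending to one as $n\to\infty$. On the same data, Theorem~\ref{thm:centered} gives the centered loss an AP of at least $a-\pi(\Lambda+\frac54)$ in the limit.

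\subsection{Indistinguishable noise rates: proof of Theorem~\ref{thm:lower}}

\paragraph{Dataset:} For parameters $0<\sigma<\pi<m<1$, let $D^1$ be the following distribution:
\begin{center}
\begin{tabular}{lcccc}
\toprule
$x$ & $(1,2)$ & $(1,0)$ & $(1,1)$ & $(0,1)$\\
\midrule
mass & $\sigma$ & $\pi-\sigma$ & $m-\pi$ & $1-m$\\
label & $1$ & $1$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Given $s\in(0,3]$, define $\nu\in(0,\frac12)$ by $\nu=s(1-2\nu)\pi$. The second clean distribution is $D^2=(D^1)_\nu$. Its positive rate is $\pi_2=(1-2\nu)(1+s)\pi$, which lies in $[\pi,4\pi]$ for small $\pi$. Set
\[
\rho_1=\rho_0+\nu(1-2\rho_0),\qquad\rho_2=\rho_0 .
\]
Flipping at rate $\nu$ and then at rate $\rho_2$ is the same as flipping at rate $\rho_1$. The two instances therefore produce the same noisy distribution.

\paragraph{Models:} Model 1 scores by $x_1$ and model 2 by $x_2$. The learner's output has the same law on both instances, so one of the models is returned with probability at least $1/2$ on both. It suffices to make model 1 bad on $D^1$ and model 2 bad on $D^2$.

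\paragraph{Results:} We compute the quadratics $q_1,q_2$ with respect to $D^1$. By \eqref{eq:noisyAP}, model $j$ has clean AP $\pi q_j(0)$ on $D^1$ and $\pi_2q_j(s)/(1+s)^2$ on $D^2$.

Model 1 spreads the positives uniformly over the top fraction $m$, so
\[
z_1=1/m,\qquad b_1=2+\ln(1/m).
\]
Model 2 puts positive mass $\sigma$ first and the other positives last, so
\[
z_2=\frac\sigma{\pi^2}+\frac1{\pi^2}\int_\sigma^\pi\frac{T\,dT}{1-\pi+T},\qquad
0\le b_2-1\le\frac\sigma\pi\Bigl(1+\ln\frac1\sigma\Bigr)+\ln\frac1{1-\pi}.
\]
For both choices of $\sigma$ below, these give $z_2=\sigma/\pi^2+\frac12+o(1)$ and $b_2=1+o(1)$ as $\pi\to0$.

For part (a), take $m=e^{-R}$, $\sigma=(Re^R-\frac12)\pi^2$ and $s=1/(R-1)<3$. Then
\[
q_1(t)=t^2+(R+2)t+e^R,\qquad q_2(t)\to t^2+t+Re^R .
\]
On $D^1$, the ratio $q_1(0)/q_2(0)$ tends to $1/R$. Equation \eqref{eq:R} says that $(R^2-1)e^R=1/(R-1)$, so
\[
q_1(s)-Rq_2(s)\to-(R-1)s^2+2s-(R^2-1)e^R=0 .
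\]
Hence on $D^2$ the ratio $q_2(s)/q_1(s)$ also tends to $1/R$.

For part (b), take $m=\pi\Lambda^2$, $\sigma=\pi/\Lambda^2+c\pi^2\Lambda$ and $s=\sqrt2$. Then $z_2-z_1=c\Lambda+O(1)$ and $b_1-b_2=(1+o(1))\Lambda$. The regret of model 1 on $D^1$ is $(c+o(1))\pi\Lambda$. The regret of model 2 on $D^2$ is
\[
\pi_2\,\frac{(\sqrt2-c+o(1))\Lambda}{(1+\sqrt2)^2}=(c+o(1))\,\pi_2\ln\frac1{\pi_2},
\]
because $\sqrt2-c=c(1+\sqrt2)^2$. \qed

\section{Conclusion}

We have determined how well population AP can be optimized over a given model family when labels are flipped at an unknown rate. For the unmodified loss, an attainable AP of $a$ can turn into $\Theta(\pi^{1-a})$. For families of finite VC dimension, the best large-sample guarantees are a ratio of $0.7487\ldots$ and, for rare positives and noise rates bounded away from $1/2$, a regret of $(c+o(1))\pi\ln(1/\pi)$. Exact minimization of corrected losses, followed by selection, attains each of them. Two questions remain open. We do not know whether one fixed loss attains the ratio $1/R$. We have also not determined the optimal ratio for the \emph{expected} AP of a randomized learner, which our results place between $1/R$ and $(1+1/R)/2$.

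\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem:range}}

Drop the subscript $w$ and condition on $y=1$. Then $U$ has the continuous distribution function $T/\pi$, so $V=T(U)/\pi$ is uniform on $[0,1]$. We have $p(U)=\pi V/U$ and $\E\ln V=-1$. Jensen's inequality gives
\[
z=\E[V/U]\ge\exp\bigl(\E\ln V+\E\ln(1/U)\bigr)=e^{H-1},
\]
which is the upper bound on $H$.

For the lower bound, put $\theta=\pi V$. Almost surely $0<\theta<\pi$ and $p(U)\in[\theta,1]$. Concavity of the logarithm on $[\theta,1]$ gives
\[
\ln\frac1U=\ln\frac{p(U)}\theta\ge\frac{p(U)-\theta}{1-\theta}\,\ln\frac1\theta\ge\bigl(p(U)-\theta\bigr)\Lambda .
\]
Taking expectations yields $H\ge(\AP-\pi/2)\Lambda$, and $\pi\Lambda/2\le1/(2e)<1/5$. The bounds on $b$ follow from $H\ge0$ and $z\le1/\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}(a)}

Let $\AP(v)\ge a$, and suppose that $\AP(\hat w)\le\beta$. Since $\hat w$ solves \eqref{eq:objective}, we have $H(\hat w)\ge H(v)+a/\beta-1$. Applying both sides of Lemma~\ref{lem:range},
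\[
\ln\frac{\AP(\hat w)}\pi\ge H(\hat w)-1\ge a\Lambda+\frac a\beta-\frac{11}5 .
\]
Thus $\AP(\hat w)\ge e^{-11/5}\Psi>\Psi/10$. \qed

\subsection{Proof of Lemma~\ref{lem:simul}}

\paragraph{Part (a).} Define
\[
\chi(b)=\frac{(b-R)_+^2}{4(R-1)},\qquad \Phi(w)=\max\{Rz_w,\ z_w+\chi(b_w)\},
\]
and let $w^\circ$ maximize $\Phi$ on $\C$. Write $(b,z)$ for its coefficients and $(b',z')$ for those of $v$. Maximizing a concave quadratic gives
\[
\max_{s\ge0}\bigl[q_v(s)-Rq_{w^\circ}(s)\bigr]=z'-Rz+\frac{(b'-Rb)_+^2}{4(R-1)} .
\]
We must show that this is at most zero.

Suppose that $b'\le Rb$. For $t\ge0$ we have $t/2\le e^{t/2-1}$, and hence $t^2\le4e^{t-2}$. Combining this with $e^{b-2}\le z$ from Lemma~\ref{lem:range} and with \eqref{eq:R},
\[
\chi(b)\le\frac{e^{-R}e^{b-2}}{R-1}\le(R^2-1)z .
\]
Therefore $Rz'\le\Phi(v)\le\Phi(w^\circ)\le R^2z$, so $z'\le Rz$ as required.

Suppose instead that $b'>Rb$. Write $b'-R=(b'-Rb)+R(b-1)$. Both summands are nonnegative because $b\ge1$, and the second is at least $(b-R)_+$. Squaring gives
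\[
\chi(b')\ge\frac{(b'-Rb)^2}{4(R-1)}+\chi(b).
\]
Since $\Phi(w^\circ)\le Rz+\chi(b)$, we conclude that
\[
z'+\frac{(b'-Rb)^2}{4(R-1)}\le\Phi(v)-\chi(b)\le\Phi(w^\circ)-\chi(b)\le Rz .
\]

\paragraph{Part (b).} Let $w^\bullet$ maximize $q_w(c)$ on $\C$. The difference $q_v-q_{w^\bullet}$ is affine and is nonpositive at $c$. By Lemma~\ref{lem:range}, its slope is at most $1+\Lambda$ in absolute value. \qed

\subsection{Estimating the precision curve}
\label{app:est}

Let $\hat p_w(u)=\Prec\lceil nu\rceil$ be the empirical noisy precision curve, and let $\|\cdot\|$ denote the norm of $L^2[0,1]$.

\begin{lemma}\label{lem:est}
With probability at least $1-\delta$, we have $|\hat\pi-\pi_\rho|\le\Delta$ and, for all $w\in\W$,
\[
\tfrac12(\hat\pi-\pi_\rho)^2+\tfrac12\|\hat p_w-p_w^\rho\|^2\le\Delta^2 .
\]
\end{lemma}

\begin{proof}
Write $P$ and $P_n$ for the population and empirical laws of a noisy sample with its key. We use the relative deviation bounds of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}. For a family of sets with shatter coefficient $\mathbb S$, each of the inequalities
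\[
PA-P_nA\le\gamma\sqrt{PA},\qquad P_nA-PA\le\gamma\sqrt{P_nA}
\]
holds for all $A$ in the family with probability at least $1-\delta'$, provided $\gamma\ge2\sqrt{(\ln\mathbb S(2n)+\ln(4/\delta'))/n}$.

Apply this with $\delta'=\delta/4$ to the top sets, and to their intersections with the event that the noisy label is $1$. Sauer's lemma gives $\mathbb S(2n)\le(2n+1)^d$ for both families, so we may take $\gamma=\Delta/(5\sqrt{\ln(en)})$. Note that $\gamma^2\ge2/n$. With probability at least $1-\delta$, every set in either family satisfies $|\sqrt{P_nA}-\sqrt{PA}|\le\gamma$. This implies
\[
|P_nA-PA|\le2\gamma\sqrt{PA}+\gamma^2\qquad\text{and}\qquad|\hat\pi-\pi_\rho|\le2\gamma\le\Delta .
\]

Fix $w$ and $u\in(0,1)$. Because the key is continuous, $w$ has a top set of probability $u$. The samples in it form a prefix of the ranking, say of length $j$. Both $|j/n-u|$ and $|N_j/n-up_w^\rho(u)|$ are at most $2\gamma\sqrt u+\gamma^2$. For $k=\lceil nu\rceil$ we have $|N_k-N_j|\le|k-j|$, $|k/n-u|\le1/n$ and $|u\hat p_w(u)-N_k/n|\le1/n$. Hence
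\[
u\,|\hat p_w(u)-p_w^\rho(u)|\le4\gamma\sqrt u+2\gamma^2+2/n ,
\]
which is at most $7\gamma\sqrt u$ when $u\ge\gamma^2$. Precisions lie in $[0,1]$, so $(\hat p_w(u)-p_w^\rho(u))^2\le\min\{1,49\gamma^2/u\}$ for all $u\in(0,1)$. Splitting the integral at $1/n$ gives $\|\hat p_w-p_w^\rho\|^2\le\gamma^2(1+49\ln n)$. Finally, $\frac12\gamma^2(5+49\ln n)\le25\gamma^2\ln(en)=\Delta^2$.
\end{proof}

The lemma also connects population AP with the AP of a finite list. If $y_k$ is the observed label at position $k$, then $2y_kN_k=N_k^2-N_{k-1}^2+y_k$. Summation by parts gives
\[
\frac1n\sum_{k=1}^ny_k\Prec k=\frac{\hat\pi^2}2+\frac1{2n}\sum_{k<n}\frac{N_k^2}{k(k+1)}+\frac1{2n}\sum_{k=1}^n\frac{y_k}k=\hat K_w(0)+O\Bigl(\frac{\ln(en)}n\Bigr).
\]
The left side is $\hat\pi$ times the AP of the list. By the lemma, that AP converges in probability to $K_w(0)/\pi_\rho=\AP_\rho(w)$.

\subsection{Proof of Theorem~\ref{thm:upper}}

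Work on the event of Lemma~\ref{lem:est}, which does not depend on $\C$. Put $S_w=\sqrt{K_w}$ and $\hat S_w=\sqrt{\hat K_w}$. Give $\mathbb R\times L^2[0,1]$ the norm $(\alpha,f)\mapsto\sqrt{(\alpha^2+\|f\|^2)/2}$. Then $S_w(\tau)$ is the norm of $(\pi_\rho-\tau,\,p^\rho_w-\tau)$, and $\hat S_w(\tau)$ is the norm of $(\hat\pi-\tau,\,\hat p_w-\tau)$. The triangle inequality gives
\begin{equation}\label{eq:lip}
|\hat S_w(\tau)-S_w(\tau')|\le\Delta+|\tau-\tau'|\qquad\text{for all }w,\tau,\tau' .
\end{equation}
Let $\tau_0$ be the largest grid point that is at most $\rho$. Then
\begin{equation}\label{eq:tau0}
|\hat S_w(\tau_0)-S_w(\rho)|\le2\Delta,\qquad S_w(\rho)=\kappa\sqrt{\pi\AP(w)} .
\end{equation}
We will use that, for $X,\alpha\ge0$ and $Y\in[0,1]$, the inequality $\sqrt X\ge\sqrt Y-\alpha$ implies $X\ge Y-2\alpha$. Maxima over $v$ below range over $\C$.

\paragraph{Ratio test.} Let $\tau\le\rho$ be a grid point. By \eqref{eq:Kq} and Lemma~\ref{lem:simul}(a), $S_{w^\circ}(\tau)\ge\max_vS_v(\tau)/\sqrt R$. By \eqref{eq:lip}, $w^\circ$ passes at $\tau$. So $w^\circ$ passes at every grid point up to $\tau_0$, and therefore so does $\hat w$. Passing at $\tau_0$ and \eqref{eq:tau0} give
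\[
S_{\hat w}(\rho)\ge\max_vS_v(\rho)/\sqrt R-6\Delta .
\]
Dividing by $\kappa\sqrt\pi$ yields $\sqrt{\AP(\hat w)}\ge\sqrt{\AP_\C/R}-6r_n$, and (a) follows.

\paragraph{Additive test.} For a grid point $\tau\le\rho$, put $s=(\rho-\tau)/(\kappa\pi)$ and $t=\pi_\rho-\tau=\kappa\pi(1+s)\in(0,1]$. We have $|s-c|\le c(1+s)^2$. This is clear for $s\le c$, and for $s>c$ it follows from
\[
c(1+s)^2-(s-c)=c(s-\sqrt2)^2 .
\]
Also $|s-c|\le1+s$ and $\Lambda\le\ln(1/t)+\ln(1+s)$. Hence
\[
(1+\Lambda)\frac{|s-c|}{(1+s)^2}\le c+c\ln\frac1t+\frac{\ln(1+s)}{1+s}\le1+c\ln\frac1t .
\]
By \eqref{eq:Kq} and Lemma~\ref{lem:simul}(b), $K_v(\tau)\le K_{w^\bullet}(\tau)+\omega(t)$ for all $v\in\C$.

Now $\hat t_\tau\ge t$ and $\omega$ is increasing. The map $(X,Y)\mapsto\sqrt{X^2+Y^2}$ is increasing and $1$-Lipschitz in each nonnegative argument. So \eqref{eq:lip} shows that $w^\bullet$ passes at $\tau$. As before, $\hat w$ passes at $\tau_0$. At that point $\kappa\pi\le\hat t_{\tau_0}\le\kappa\pi+3\Delta$, so $\sqrt{\omega(\hat t_{\tau_0})}\le(\kappa\pi+3\Delta)\sqrt\ell$. Using \eqref{eq:tau0},
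\[
\sqrt{K_{\hat w}(\rho)+(\kappa\pi)^2\ell}\ \ge\ \max_vS_v(\rho)-6\Delta-3\Delta\sqrt\ell .
\]
Since $\ell\ge1$, dividing by $\kappa\sqrt\pi$ yields $\sqrt{\AP(\hat w)+\pi\ell}\ge\sqrt{\AP_\C}-9r_n\sqrt\ell$, and (b) follows.

\paragraph{Exact minimization.} If $w_{\tau_0}$ minimizes $L_{\tau_0}$ over $\W$, then \eqref{eq:tau0} gives $S_{w_{\tau_0}}(\rho)\ge S_w(\rho)-4\Delta$ for every $w\in\W$. Thus $\sqrt{\AP_\C}\ge\sqrt{\AP^*}-4r_n$, which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:centered}}

We may assume $r_n\le1$, since otherwise the bound is trivial. Put $g_w=p_w/\pi-1\ge-1$ and $J(w)=\int_0^1g_w|g_w|$. By Observation~\ref{obs}, $z_w=1+\int_0^1(g_w+g_w^2/2)$. For every real $g\ge-1$,
\[
\frac{g|g|}2-\frac14\ \le\ g+\frac{g^2}2\ \le\ \min\Bigl\{g|g|+\frac12,\ \ \frac{g|g|}2+1+g\Bigr\}.
\]
For $g\ge0$, the only nontrivial inequality among these three is $(g-1)^2\ge0$. For $-1\le g<0$, they read $(g+\frac12)^2\ge0$, $(3g-1)(g+1)\le0$ and $g^2\le1$. Integrating, and using $\int_0^1(1+g_w)=H(w)\le1+\Lambda$, we obtain
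\begin{equation}\label{eq:sandwich}
\frac34+\frac{J(w)}2\ \le\ z_w\ \le\ \min\Bigl\{\frac32+J(w),\ \ 2+\Lambda+\frac{J(w)}2\Bigr\}.
\end{equation}

Next let $f=p_w^\rho-\pi_\rho=\kappa\pi g_w$ and $\hat f=\hat p_w-\hat\pi$. On the event of Lemma~\ref{lem:est}, $\|\hat f-f\|\le2\Delta$. Observation~\ref{obs} gives $\|f\|^2\le\kappa^2(\|p_w\|^2+\pi^2)\le2\kappa^2\pi$. We have $1-L_{\mathrm{cen}}=\int_0^1\hat f|\hat f|$ and $\bigl|\hat f|\hat f|-f|f|\bigr|\le|\hat f-f|\,(|\hat f|+|f|)$. By the Cauchy--Schwarz inequality, for every $w$,
\[
\bigl|1-L_{\mathrm{cen}}-\kappa^2\pi^2J(w)\bigr|\le2\Delta\bigl(2\kappa\sqrt{2\pi}+2\Delta\bigr)=\kappa^2\pi\bigl(4\sqrt2\,r_n+4r_n^2\bigr)\le10\kappa^2\pi r_n .
\]
Hence $J(\hat w)\ge J(v)-20r_n/\pi$ for every $v\in\W$. Applying the lower bound in \eqref{eq:sandwich} to $\hat w$ and the upper bounds to $v$ gives
\[
z_{\hat w}\ge\max\Bigl\{\frac{z_v}2,\ z_v-\Lambda-\frac54\Bigr\}-\frac{10r_n}\pi .
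\]
Multiplying by $\pi$ and taking the supremum over $v$ completes the proof. \qed

\end{document}
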